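# Sharpe Ratio Optimization in Markov Decision Processes Is Polynomial for a Typical Risk-Free Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sharpe ratio of a Markov decision process (MDP) can be maximized globally by solving a sequence of standard MDPs, but the known bounds on the length of this sequence are exponential in the number of states. We show that, in every MDP, exponential effort is needed only for a small set of risk-free rates. We give a deterministic algorithm that always returns an exactly optimal policy. If the MDP is arbitrary and the risk-free rate alone is random, the algorithm solves $O(\sqrt K\log N)$ standard MDPs in expectation. Here $N\le|\mathcal A|^{|\mathcal S|}$ is the number of vertices of the mean-variance frontier, and $K$ depends only on the relative spread of the rate and on the size of the optimal ratio. This gives expected polynomial time in average and discounted MDPs, and expected pseudo-polynomial time for rewards accumulated over a finite horizon. For $N\ge K$, we prove a matching lower bound for all algorithms that access the MDP through such subproblems. We also show that the expected number of locally optimal mean-variance pairs is at most $3K+1$, whatever the size of the MDP.

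## 1. Introduction

A risky policy is usually judged by what it earns beyond a safe alternative. The Sharpe ratio $(\eta-\tau)/\sigma$ makes this comparison per unit of risk (Sharpe 1966). Here $\eta$ and $\sigma$ are the mean and standard deviation of the reward, and $\tau$ is the risk-free rate. In a Markov decision process (MDP), this criterion has no Bellman equation and may have many local optima. The basic question is how much harder it is to optimize than an expectation.

For steady-state rewards, Sobel (1985) and Huang and Kallenberg (1994) use parametric linear programming, which traces a frontier vertex by vertex. Xia (2016) replaces the mean inside the variance by a free parameter, the pseudo mean. Xia and Ma (2023) build a global mean-variance algorithm on this idea. Ma et al. (2025) combine that algorithm with Dinkelbach's transform and obtain the first dynamic programming (DP) algorithms for the Sharpe ratio. Their guarantee is $(|\mathcal D|+1)(2|\mathcal D|+1)$ standard MDPs, where $\mathcal D$ is the set of deterministic policies. They point out that this bound is exponential, whereas the counts in their experiments grow slowly. They also propose the Sharpe ratio of accumulated rewards for future study.

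For accumulated rewards, Mannor and Tsitsiklis (2011) prove that variance-constrained problems are NP-hard and give pseudo-polynomial algorithms. Tamar et al. (2012) find local optima of the Sharpe ratio by policy gradients. Xia and Yu (2025) give a mean-variance algorithm that in general converges to a local optimum. Xia (2026) treats the Omega ratio, whose numerator and denominator are both expectations.

Over general polytopes, one direction of nonconvexity already makes quadratic programming NP-hard (Pardalos and Vavasis 1991). This suggests smoothed analysis, in which an arbitrary instance is slightly perturbed (Spielman and Teng 2004). The closest results are those of Nikolova et al. (2006) and Kelner and Nikolova (2007) on low-rank quasi-concave minimization. They perturb the objective in all coordinates, use the integrality of the feasible polytope, and bound the size of the whole frontier. The occupation polytope of an MDP is not integral. Moreover, we perturb only the number $\tau$, which leaves the frontier unchanged and possibly exponentially large.

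This paper makes three contributions.

- First, we give an exact algorithm that solves $O(\sqrt K\log(2N))$ standard MDPs in expectation over the risk-free rate (Theorem 3). Here $N\le|\mathcal D|$ is the size of the frontier. If the rewards have range $R$, the rate is uniform on an interval of length $\delta\le R$, and the optimal ratio is at most $\bar\psi$, then $K=(1+\bar\psi^2)R/\delta$. The dependence on $|\mathcal D|$ thus drops from quadratic to logarithmic. The discount factor, mixing time, smallest variance and bit length of the data do not enter the bound. The result also covers accumulated rewards.
- Second, we show that the expected number of locally optimal mean-variance pairs is at most $3K+1$ (Theorem 4).
- Third, we prove that $\Omega(\sqrt K\log(N/\sqrt K))$ subproblems are necessary, even for randomized algorithms (Theorem 5). The same examples show that a worst-case rate requires exponentially many.

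To our knowledge, this is the first polynomial guarantee for exact Sharpe ratio optimization in general MDPs.

Several ingredients are classical. The quadratic subproblems come from Li and Ng (2000) and Xia (2016), and Lemma 1 is a form of the regression identity of Britten-Jones (1999). Our algorithm combines branch and bound under a curvature bound (Breiman and Cutler 1993) with the line-crossing step of Eisner and Severance (1976). Related pruning is used in stochastic routing (Lim et al. 2012). It is also known that generic linear perturbations make optima nondegenerate (Beier and Vöcking 2006, Drusvyatskiy and Lewis 2011). Our main new step, Theorem 1, shows that the risk-free rate alone has this effect on the Sharpe ratio, globally and with constants free of the size of the MDP.

Section 2 formulates the problem. Section 3 presents the algorithm and its analysis. Section 4 constructs the hard instances, and Section 5 concludes.

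## 2. Problem formulations

### 2.1. Markov decision processes

Consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$, reward function $r$ and initial distribution $\mu$. We treat three settings. Each has a finite set $\mathcal D$ of deterministic policies and assigns a random reward $Q^d$ to every $d\in\mathcal D$.

1. **Average setting.** The MDP is unichain, and $\mathcal D$ consists of the stationary deterministic policies. We put $Q^d=r(S,d(S))$, where $S$ has the stationary distribution of $d$.
2. **Discounted setting.** The definitions are the same, except that the MDP is arbitrary and $S$ has distribution $(1-\alpha)\mu(I-\alpha P^d)^{-1}$. Here $\alpha\in(0,1)$ and $P^d$ is the transition matrix.
3. **Terminal setting.** We put $Q^d=\sum_{t=1}^T r(S_t,A_t)$. A policy in $\mathcal D$ acts on the augmented state formed by the time, the state and the reward accumulated so far.

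The first two settings are those of Ma et al. (2025), and there $|\mathcal D|\le|\mathcal A|^{|\mathcal S|}$. In the third, integer rewards with $|r|\le W$ give at most $T(2TW+1)|\mathcal S|$ augmented decision states.

Let $\eta^d$, $\zeta^d$ and $\sigma^d$ be the mean, variance and standard deviation of $Q^d$. Fix $R>0$ such that $|\eta^d-\eta^{d'}|\le R$ and $\sigma^d\le R$ for all $d,d'$. The range of the possible values of $Q$ is one such number.

For a *target* $z\in\mathbb R$, define

$$
(\mathcal M(z)):\qquad \min_{d\in\mathcal D}\mathbb E\{(Q^d-z)^2\}=\min_{d\in\mathcal D}\{\zeta^d+(\eta^d-z)^2\}.
$$

This is a standard MDP. It has one-step cost $(r-z)^2$ in the first two settings and a terminal cost in the third.

We call $(\eta^d,\mathbb E\{(Q^d)^2\})$ the *pair* of $d$ and write $\mathcal P$ for the convex hull of all pairs. Deterministic policies maximize every linear function of the pair (Puterman 1994), so the pairs of randomized policies also lie in $\mathcal P$.

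**Definition 1 (Frontier).** A *frontier vertex* is a pair that is the only optimal pair of $\mathcal M(z)$ for some $z$. The number of frontier vertices is $N$.

Equivalently, $N$ is the number of affine pieces of $z\mapsto\min_d\{\mathbb E\{(Q^d)^2\}-2z\eta^d\}$. In particular, $N\le|\mathcal D|$.

### 2.2. Sharpe ratio optimization

Let $\bar\eta=\max_d\eta^d$. Let $\tilde\eta$ be the largest mean of a policy with zero variance, or $-\infty$ if there is none. For a rate $\tau\in\mathcal I:=(\tilde\eta,\bar\eta)$, the problem is

$$
(\mathrm P):\qquad \psi^*(\tau)=\max_{d:\,\eta^d>\tau}\psi^d(\tau),\qquad \psi^d(\tau)=\frac{\eta^d-\tau}{\sigma^d}.
$$

Its value is positive and finite. We write $\kappa(\tau)=1+\psi^*(\tau)^2$.

Ma et al. (2025) absorb the rate into the reward function. We keep it as an external input, drawn after the MDP is fixed and then given to the algorithm.

**Assumption 1 (Typical rate).** There are $\phi\ge1$ and $\bar\kappa$ such that $\tau\in\mathcal I$ and $\kappa(\tau)\le\bar\kappa$ almost surely, and

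$$
\mathbb P(\tau\in J)\le \phi|J|/R+N^{-2}\qquad\text{for every interval }J.
$$

We put $K=\phi\bar\kappa$.

The last condition holds for any density bounded by $\phi/R$. It also holds for the uniform distribution on at least $|\mathcal D|^2$ equally spaced points spanning an interval of length $R/\phi$. Hence $O(\log|\mathcal D|)$ random bits suffice. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3. Sharpe ratio target search

A fast exact algorithm must overcome two obstacles.

1. Many distant targets may be almost optimal. We show that this can happen only if the optimal mean reacts sharply to the rate. Since the optimal mean is monotone and bounded, it does so for few rates.
2. Frontier vertices may be arbitrarily close together. We show that, for a typical rate, the optimal vertex is still returned on an interval of targets that bisection reaches quickly.

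### 3.1. Target transform

Fix $\tau\in\mathcal I$, and let $x^d=\eta^d-\tau$ and $y^d=\mathbb E\{(Q^d-\tau)^2\}$. If $x^d>0$, put

$$
h^d=\frac{(x^d)^2}{y^d}=\frac{\psi^d(\tau)^2}{1+\psi^d(\tau)^2}.
$$

Otherwise put $h^d=0$. Problem (P) is equivalent to maximizing $h^d$. For $v\ge0$, define

$$
\ell^d(v)=2vx^d-y^d,\qquad F(v)=\max\Big\{0,\ \max_{d\in\mathcal D}\ell^d(v)\Big\}.
$$

Since $\mathbb E\{(Q^d-\tau-v)^2\}=v^2-\ell^d(v)$, solving $\mathcal M(\tau+v)$ evaluates $F(v)$. The function $F$ is convex, has at most $N+1$ affine pieces, and vanishes near $0$.

**Lemma 1 (Target transform).** *Let $d^*$ be optimal for (P), with associated values $x^*,y^*,h^*$, and let $v^*=y^*/x^*$. Then $F(v)\le h^*v^2$ for all $v>0$, with equality at $v^*$. The pair of $d^*$ is the only optimal pair of $\mathcal M(z)$ at*

$$
z=\tau+v^*=\eta^{d^*}+\frac{\zeta^{d^*}}{\eta^{d^*}-\tau}. \tag{1}
$$

*Proof.* If $x^d\le0$, then $\ell^d(v)\le0$. If $x^d>0$, then

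$$
h^dv^2-\ell^d(v)=(x^dv-y^d)^2/y^d\ge0. \tag{2}
$$

This proves the first claim. If $\ell^d(v^*)=h^*(v^*)^2$, then (2) gives $h^d=h^*$ and $y^d/x^d=v^*$. These two equations determine $x^d$ and $y^d$. ∎

Identity (2) holds for every point of $\mathcal P$ with mean above $\tau$, and the line of such a point lies below $F$. Randomization therefore cannot improve on $h^*$.

### 3.2. Quadratic growth

The function $\psi^*$ is convex and piecewise affine on $\mathcal I$. By Lemma 1, each piece belongs to a different frontier vertex. Let $\mathcal B$ consist of the kinks of $\psi^*$ and the finite endpoints of $\mathcal I$, so that $|\mathcal B|\le N+1$. On each component of $\mathcal I\setminus\mathcal B$, the optimal pair is unique and constant.

For $t\in\mathcal I$, let $\eta^*(t)$ be the largest mean of a policy optimal at rate $t$. Put $\eta^*(t)=\tilde\eta$ for $t\le\tilde\eta$, and $\eta^*(t)=\bar\eta$ for $t\ge\bar\eta$.

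This function is nondecreasing. Indeed, let $d$ and $d'$ be optimal at rates $t<t'$. Convexity orders the slopes $-1/\sigma^d$ and $-1/\sigma^{d'}$, so $\sigma^d\le\sigma^{d'}$. Hence

$$
\eta^{d'}-t'=\psi^*(t')\sigma^{d'}\ge\psi^*(t')\sigma^d\ge\eta^d-t'.
$$

Thus $\eta^*$ is a step function whose jumps lie in $\mathcal B$ and sum to at most $R$. We measure the difficulty of a rate by

$$
L(\tau)=\max\Big\{1,\ \sup_{t\ne\tau}\frac{|\eta^*(t)-\eta^*(\tau)|}{|t-\tau|}\Big\},\qquad \rho(\tau)=\operatorname{dist}(\tau,\mathcal B).
$$

**Lemma 2 (Difficult rates are rare).** *Under Assumption 1, for every $w\ge1$, with probability at least $1-4/w^2-4/N$ we have*

$$
L(\tau)\le\phi w^2\qquad\text{and}\qquad R/\rho(\tau)\le(N+1)\phi w^2.
$$

*Proof.* We use the Hardy–Littlewood covering argument. Let $\chi$ be the measure whose atoms are the jumps of $\eta^*$. For $l\ge1$, let $E$ be the union of the open intervals $J$ with $\chi(J)>l|J|$. Then $\{L>l\}\subset E$.

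A compact subset of $E$ is covered by finitely many of these intervals, and in a minimal such cover no point lies in three of them. Hence $|E|\le2R/l$. Each interval contains a point of $\mathcal B$, so $E$ has at most $N+1$ components. Taking $l=\phi w^2$ gives

$$
\mathbb P(L(\tau)>\phi w^2)\le 2/w^2+(N+1)/N^2\le2/w^2+2/N.
$$

The second inequality fails on at most $N+1$ intervals of total length at most $2R/(\phi w^2)$. The same probability bound applies. ∎

Let $q(u)=\min\{|u|,|u-1|\}$. The next theorem bounds from below the loss at every target.

**Theorem 1 (Quadratic growth).** *Let $\tau\in\mathcal I\setminus\mathcal B$, and write $\kappa,L,\rho$ for their values at $\tau$. Let $u\ge0$.*

*(a) The gap $\gamma(u):=u^2-F(uv^*)/y^*$ satisfies $\gamma(u)\ge q(u)^2/(6\kappa L)$.*

*(b) If $u\le1/(20\kappa L)$, then $F(uv^*)=0$.*

*(c) We have $\rho\le x^*$. If $|u-1|<\rho/(2\kappa x^*)$, then the pair of $d^*$ is the only optimal pair of $\mathcal M(\tau+uv^*)$, and $F(uv^*)=\ell^{d^*}(uv^*)$.*

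*Proof.* Take a policy $d$ with $x:=x^d>0$. We compare it with the optimum at a nearby rate. Put

$$
\Delta=x-x^*,\qquad \delta=\frac{\Delta}{2L},\qquad t=\tau+\delta.
$$

We first check that $t\in\mathcal I$. Since $\delta<x$, we have $t<\eta^d\le\bar\eta$. If $t\le\tilde\eta$, then $\Delta<0$ and

$$
x^*<\eta^*(\tau)-\eta^*(t)\le L|\delta|=|\Delta|/2<x^*,
$$

which is impossible.

Let $d'$ be optimal at $t$ with mean $\eta^*(t)$, and put $x'=\eta^{d'}-\tau$. By monotonicity and the definition of $L$, the number $x'$ lies between $x^*$ and $x^*+\Delta/2$. Consequently,

$$
x'>0,\qquad \delta(x-x')\ge\frac{\Delta^2}{4L},\qquad 0<x'-\delta\le x^*+\frac{|\Delta|}2.
$$

Optimality at $t$ gives $(x'-\delta)/\sigma^{d'}\ge(x-\delta)/\sigma^d$, and optimality at $\tau$ gives $\psi^*(\tau)\ge x'/\sigma^{d'}$. Therefore

$$
\frac{\psi^*(\tau)}{\psi^d(\tau)}\ge\frac{x'(x-\delta)}{x(x'-\delta)}
=1+\frac{\delta(x-x')}{x(x'-\delta)}
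\ge1+\frac{\Delta^2}{2Lx(2x^*+|\Delta|)}. \tag{3}
$$

Put $X=x^d/x^*$ and $Y=y^d/y^*$. Then

$$
\frac{Y}{X^2}=\frac{h^*}{h^d}=1+\frac1\kappa\Big(\frac{\psi^*(\tau)^2}{\psi^d(\tau)^2}-1\Big).
$$

Using (3) and $(1+a)^2\ge1+2a$, we obtain

$$
Y-X^2\ge\frac{X(X-1)^2}{\kappa L(2+|X-1|)}.
$$

For $X\ge1/2$ we have $X/(2+|X-1|)\ge1/5$. For $X\le1/2$ we have $(1-X)^2/(3-X)\ge1/10\ge X/5$. In both cases,

$$
Y\ge X^2+\frac{q(X)^2}{5\kappa L}\qquad\text{and}\qquad Y\ge\frac{X}{10\kappa L}. \tag{4}
$$

Since $\ell^d(uv^*)=y^*(2uX-Y)$, the second inequality in (4) proves (b).

For (a), note that $\gamma(u)$ is the minimum of $u^2$ and the numbers $(u-X)^2+Y-X^2$ over policies with $X>0$. Clearly $q(u)^2\le u^2$. The Cauchy–Schwarz inequality and (4) give

$$
q(u)^2\le\big(|u-X|+q(X)\big)^2\le(1+5\kappa L)\big((u-X)^2+Y-X^2\big).
$$

This proves (a).

For (c), the policy $d^*$ is optimal at every rate $\tau+e$ with $|e|<\rho$. Its mean exceeds all these rates, so $\rho\le x^*$. By Lemma 1, its pair is the only optimal pair at each target $z(e)=\eta^{d^*}+\zeta^{d^*}/(x^*-e)$. Since $y^*=\kappa\zeta^{d^*}$,

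$$
\frac{z(e)-z(0)}{v^*}=\frac{e}{\kappa(x^*-e)}.
$$

As $e$ ranges over $(-\rho,\rho)$, the right side takes every value of modulus less than $\rho/(2\kappa x^*)$. Finally, the values of $u$ in (c) exceed $1/2$, so $\ell^{d^*}(uv^*)=y^*(2u-1)>0$. ∎

### 3.3. Algorithm and complexity

To *query* $v>0$ means to solve $\mathcal M(\tau+v)$, evaluate the returned policy $d$, and record a line $\ell_v$. This line is $\ell^d$ if $\ell^d(v)>0$, and the zero line otherwise. We also put $\ell_0=0$. Each $\ell_v$ supports $F$ at $v$.

Let $\hat h$ be the largest $h^d$ among the policies found so far. By (2), every recorded line lies below the parabola $\hat hv^2$ on $(0,\infty)$.

A *cell* is an interval $[a,b]$ between consecutive recorded points. Let $\bar F$ be the chord of $F$ over the cell, and define

$$
U[a,b]=\sup\{\bar F(v)/v^2:\ v\in[a,b],\ v>0\}.
$$

The expression is quadratic in $1/v$, so $U$ takes $O(1)$ arithmetic operations to compute. If $a=0$, then $U=\infty$ when $F(b)>0$, and $U=0$ otherwise.

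**Algorithm 1. Sharpe ratio target search (SRTS)**

*Input:* the MDP and a rate $\tau\in\mathcal I$. *Output:* an optimal policy for (P).

1. Find a policy $d_0$ of maximal mean. Query $v_0=y^{d_0}/x^{d_0}$, and start with the cell $[0,v_0]$.
2. Select a cell $[a,b]$ with the largest $U[a,b]$.
3. If $U[a,b]\le\hat h$, return a policy attaining $\hat h$.
4. Query the midpoint of $[a,b]$ and the point where $\ell_a$ and $\ell_b$ cross. Split the cell at these points and go to Step 2.

The algorithm does not need to know $\phi$, $\bar\kappa$, $R$ or $N$. Let $C(\tau)$ be the number of standard MDPs it solves.

**Theorem 2 (Global optimality).** *For every $\tau\in\mathcal I$, SRTS returns an optimal policy, and $C(\tau)\le4N+4$.*

*Proof.* We have $v^*=x^*/h^*\le x^{d_0}/h^{d_0}=v_0$, so some cell always contains $v^*$. Since $\bar F\ge F$, that cell has $U\ge h^*$. Hence every selected cell has $U\ge h^*$, and termination implies $\hat h=h^*$.

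If $\ell_a(b)=F(b)$ or $\ell_b(a)=F(a)$, the chord is a recorded line, so $U[a,b]\le\hat h$. In Step 4, therefore, the lines $\ell_a$ and $\ell_b$ are distinct and cross at a point $p\in(a,b)$.

We claim that $p$ is either a kink of $F$ or lies in an open affine piece containing no previously queried point. Otherwise the open piece containing $p$ also contains an endpoint of the cell, say $a$. Then $\ell_a=F$ on this piece. Since $\ell_b(p)=\ell_a(p)$, the line $\ell_b$ supports $F$ at $p$. This forces $\ell_b=\ell_a$, a contradiction.

Each iteration thus uses a new kink or a new piece. There are at most $2N+1$ iterations, each solving at most two MDPs. Step 1 solves two more. ∎

We now prove the main result.

**Theorem 3 (Logarithmic complexity).** *For every MDP and every $\tau\in\mathcal I\setminus\mathcal B$,*

$$
C(\tau)=O\Big(\sqrt{\kappa(\tau)L(\tau)}\ \ln\big[2\kappa(\tau)(1+R/\rho(\tau))\big]\Big). \tag{5}
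$$

*Under Assumption 1,*

$$
\mathbb E\{C(\tau)\}=O\big(\sqrt K\,\ln(2N)\big). \tag{6}
$$

*In the average and discounted settings, this is $O(\sqrt K\,|\mathcal S|\ln(2|\mathcal A|))$.*

*Proof.* We describe cells in the coordinate $u=v/v^*$ and put

$$
\Lambda=\sqrt{6\kappa L},\qquad \theta=\min\Big\{\frac1{20\kappa L},\ \frac{\rho}{2\kappa x^*}\Big\}.
$$

*Step 1: split cells are long.* Let $[a,b]$ be a cell that is split. It contains a point $v>0$ at which $\bar F(v)/v^2$ is both at least $h^*$ and greater than $\hat h$. At a queried endpoint this ratio is at most $\hat h$, so the point is interior. Write its coordinate as $u=a+\lambda(b-a)$ with $0<\lambda<1$. The inequality $\bar F(v)\ge h^*v^2$ becomes

$$
\lambda(1-\lambda)(b-a)^2\ge(1-\lambda)\gamma(a)+\lambda\gamma(b).
$$

Thus $(b-a)^2\ge\gamma(a)$, and Theorem 1(a) gives $q(a)\le\Lambda(b-a)$. Since $q$ is 1-Lipschitz, $q\le2\Lambda(b-a)$ throughout the cell.

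The cell also contains a point with $q\ge\theta$. Otherwise it lies in $[0,\theta)$ or in $(1-\theta,1+\theta)$. In the first case, $U=0$ by Theorem 1(b). In the second case, Theorem 1(c) shows that the chord is a recorded line, so $U\le\hat h$. Neither cell would be split. We conclude that

$$
\max\{q(u),\theta\}\le2\Lambda(b-a)\qquad\text{for all }u\in[a,b]. \tag{7}
$$

*Step 2: few cells are split.* Consider the measure $d\nu=du/\max\{q(u),\theta\}$. By (7), each half of a split cell has measure at least $1/(4\Lambda)$.

Two distinct split cells either have disjoint interiors, or one lies in a half of the other. In both cases, the segment between their midpoints contains half of one of them. With $u_0=v_0/v^*\ge1$, the number of split cells is therefore at most

$$
1+4\Lambda\,\nu([0,u_0])\le1+12\Lambda\big(1+\ln(u_0/\theta)\big).
$$

Here we integrated separately over $[0,\frac12]$, $[\frac12,1]$ and $[1,u_0]$.

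We have $v_0=x^{d_0}+\zeta^{d_0}/x^{d_0}\le x^*+R+R^2/x^*$ and $v^*\ge x^*\ge\rho$. Hence $u_0\le(1+R/\rho)^2$. Also $L\le1+R/\rho$ and $x^*=\psi^*\sigma^{d^*}\le\sqrt\kappa R$, so $1/\theta\le20\kappa^{3/2}(1+R/\rho)$. This proves (5).

*Step 3: averaging over the rate.* On the event in Lemma 2, (5) gives

$$
C(\tau)=O\big(w\sqrt K\ln(6KNw^2)\big).
$$

Hence there is $G=O(\sqrt K\ln(2KN))$ such that, for all $w\ge1$,

$$
\mathbb P\big(C(\tau)>w^{3/2}G\big)\le4/w^2+4/N.
$$

By Theorem 2, the tail needs to be integrated only up to $4N+4$. Thus

$$
\mathbb E\{C(\tau)\}\le G+G\int_1^\infty4t^{-4/3}\,dt+\frac{4(4N+4)}{N}\le13G+32.
$$

If $N\ge\sqrt K$, then $\ln(2KN)\le3\ln(2N)$, which gives (6). If $N<\sqrt K$, Theorem 2 gives $C(\tau)\le8\sqrt K$ directly. ∎

**Corollary 1 (Expected polynomial time).** *Under Assumption 1, SRTS solves (P) exactly within the following expected bounds.*

*(a) In the discounted setting, it uses $\sqrt K\cdot\operatorname{poly}(|\mathcal S|,|\mathcal A|,1/(1-\alpha))$ arithmetic operations and comparisons.*

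*(b) If the data and all possible rates are rational with bit length at most $b$, it takes time $\sqrt K\cdot\operatorname{poly}(|\mathcal S|,|\mathcal A|,b)$ in the average and discounted settings.*

*(c) If, in addition, the rewards are integers bounded by $W$, it takes time $\sqrt K\cdot\operatorname{poly}(|\mathcal S|,|\mathcal A|,b,T,W)$ in the terminal setting.*

*Proof.* Store the cells in a heap, at a cost of $O(\ln(2N))$ comparisons per iteration. Policy iteration solves a discounted MDP in a number of iterations polynomial in $|\mathcal S|$, $|\mathcal A|$ and $1/(1-\alpha)$ (Ye 2011). This proves (a).

For (b) and (c), solve each subproblem by linear programming or backward induction. It remains to bound the bit length of the queries. Pairs, kinks, crossing points and $v_0$ all have polynomial bit length. In particular, distinct kinks are at least $2^{-\operatorname{poly}}$ apart.

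A cell containing at most one kink is split only if that kink is interior. The crossing point is then the kink, and no child of the cell is split. Since each split at least halves the length, all cells have polynomial depth. An endpoint at depth $j$ is a combination of $v_0$ and at most $j$ crossing points, with weights that are multiples of $2^{-j}$ in $[0,1]$. It therefore has polynomial bit length. ∎

### 3.4. Local optima

A pair $p\in\mathcal P$ with mean above $\tau$ is *locally optimal* if, for every $p'\in\mathcal P$, all sufficiently small moves from $p$ toward $p'$ fail to increase the Sharpe ratio. In an ergodic MDP, stationary randomized policies correspond homeomorphically to occupation measures. In that case, every local maximum in policy space with positive ratio has a locally optimal pair.

**Theorem 4 (Few local optima).** *Under Assumption 1, the expected number of locally optimal pairs is at most $3K+1$.*

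*Proof.* Let $p$ be locally optimal, and put $v=y^p/x^p$. Suppose that $\ell^{p'}(v)\ge\ell^p(v)$ for some $p'\ne p$. By (2), every point $p''\ne p$ near $p$ on the segment toward $p'$ satisfies

$$
h^{p''}v^2\ge\ell^{p''}(v)\ge\ell^p(v)=h^pv^2.
$$

As in Lemma 1, equality would force $p''=p$. This contradicts local optimality. So $p$ is the only optimal pair of $\mathcal M(\tau+v)$.

For frontier vertex $i$, let $\eta_i$ and $\zeta_i$ be its mean and variance, and let $Z_i$ be the interval of targets at which it is the only optimal pair. The intervals $Z_i$ are disjoint. Almost surely, vertex $i$ can be locally optimal only if $\zeta_i>0$ and $\tau$ lies in the interval

$$
J_i=\Big\{t<\eta_i:\ \eta_i+\frac{\zeta_i}{\eta_i-t}\in Z_i,\ \ \frac{(\eta_i-t)^2}{\zeta_i}\le\bar\kappa\Big\}.
$$

Substitute $z=\eta_i+\zeta_i/(\eta_i-t)$. Then $z>\bar\eta-R$ and

$$
\frac{dt}{dz}=\frac{\zeta_i}{(z-\eta_i)^2}=\frac{(\eta_i-t)^2}{\zeta_i}.
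$$

On $J_i$ this derivative is at most $\bar\kappa$. When $z>\bar\eta$, it is also at most $R^2/(z-\bar\eta)^2$. Since the $Z_i$ are disjoint,

$$
\sum_i|J_i|\le\bar\kappa R+\int_0^\infty\min\{\bar\kappa,R^2/e^2\}\,de=(\bar\kappa+2\sqrt{\bar\kappa})R\le3\bar\kappa R.
$$

Assumption 1 now gives $\sum_i\mathbb P(\tau\in J_i)\le3K+1/N$. ∎

## 4. Hard instances

We now show that the order of the bound (6) cannot be improved by a different choice of subproblems.

A *solver-based algorithm* is given $\tau$ and accesses the MDP through queries. A query is a nonzero vector $(\beta_1,\beta_2)$. The answer is the pair of a policy maximizing $\mathbb E\{\beta_1Q+\beta_2Q^2\}$, with ties broken lexicographically by pair. The algorithm may be adaptive and randomized. On every MDP with $\tau\in\mathcal I$, it must output $\psi^*(\tau)$ with probability at least $2/3$. The subproblems of SRTS and of the algorithms of Ma et al. (2025) have this form.

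We first build a small MDP with a large frontier. The construction adapts the sawtooth approximation of a parabola (Yarotsky 2017). See Gärtner et al. (2013) for related polytopes with large projections.

**Lemma 3 (Exponential frontier).** *Let $k,n\ge1$ be integers and let $\varepsilon\in[0,1]$. Put*

$$
f(\eta)=\frac{\eta^2+\varepsilon}{k^2},\qquad \mathcal G=\Big\{1+\frac{i}{k2^n}:\ i=0,\dots,k2^n\Big\}.
$$

*In both the discounted and average settings, there is an MDP with $O(kn)$ states whose frontier vertices are exactly the pairs with mean $\eta\in\mathcal G$ and variance $f(\eta)$. All its policies have positive variance, and one may take $R=3$. The initial state has $k$ actions, and every other state has at most two.*

*Proof.* Consider first the discounted setting. Let $\alpha=1-1/(2n+4)$, so that $\lambda:=\alpha^{n+2}\ge1/2$. We can give a state a reward with any prescribed mean and variance by replacing it with two equally likely copies. Put

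$$
c=1+k^{-2},\qquad \delta_j=\frac{2^{-j}}k,\qquad \Theta=c\sum_{j=1}^{n+1}\delta_j^2\le\frac{2}{3k^2}.
$$

With $\xi=z/c$ and $g(z)=(1-1/c)z^2+\varepsilon/k^2$, we have

$$
f(\eta)+(\eta-z)^2=c(\eta-\xi)^2+g(z). \tag{8}
$$

Divide $[1,2]$ into $k$ equal blocks. For a block $[\eta_-,\eta_+]$ with center $\eta_0$, create states $e_j$ and $o_j$ for $0\le j\le n+1$.

- The initial action for this block pays $\eta_0$ and moves to $e_{n+1}$.
- For $j\ge1$, state $e_j$ pays a reward with mean $\eta_0$ and variance $c\delta_j^2/((1-\alpha)\alpha^{n+2-j})$. The controller then chooses $e_{j-1}$ or $o_{j-1}$.
- For $j\ge1$, state $o_j$ pays $\eta_0$ and moves to $e_{j-1}$ or $o_{j-1}$ with equal probabilities.
- States $e_0$ and $o_0$ are absorbing. Their rewards have means $\eta_0\mp1/(2k\lambda)$ and variances $\lambda^{-1}[f(\eta_\mp)-\Theta-(\lambda^{-1}-1)/(4k^2)]$, with the upper sign for $e_0$.

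The last two variances are positive because $1-\frac23-\frac14>0$.

Level $j\ge1$ has discounted weight $(1-\alpha)\alpha^{n+2-j}$, and level $0$ has weight $\lambda$. Collecting terms, the cost of a path in $\mathcal M(z)$ is $c\delta_j^2$ for each visited $e_j$ with $j\ge1$, plus $f(\eta_\mp)+(\eta_\mp-z)^2-\Theta$ according to the absorbing state. Taking $z=\eta_0$ bounds every variance by $5+\frac14$. Every mean lies in $[1,2]$, so $R=3$ is valid.

Let $E_j$ and $O_j$ be the sets of points $\eta_-+i\delta_j$ in the block with $i$ even and odd, respectively. For $j\ge1$ we have $E_j=E_{j-1}\cup O_{j-1}$. The points of $E_{j-1}$ and $O_{j-1}$ nearest to $\xi$ can be chosen adjacent, and their midpoint is a nearest point of $O_j$. Hence

$$
\tfrac12\big[\operatorname{dist}(\xi,E_{j-1})^2+\operatorname{dist}(\xi,O_{j-1})^2\big]=\operatorname{dist}(\xi,O_j)^2+\delta_j^2.
$$

By (8) and induction on $j$, the optimal remaining path cost from $e_j$ is

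$$
c\operatorname{dist}(\xi,E_j)^2+g(z)-\Theta+c\sum_{i=1}^j\delta_i^2,
$$

and the same formula holds for $o_j$ with $O_j$ in place of $E_j$. Taking $j=n+1$ and minimizing over blocks, the value of $\mathcal M(z)$ is

$$
c\operatorname{dist}(\xi,\mathcal G)^2+g(z)=\min_{\eta\in\mathcal G}\{f(\eta)+(\eta-z)^2\}.
$$

This identifies the frontier.

For the average setting, restart at the initial state with probability $1-\alpha$ after each step. The resulting MDP is unichain, and its stationary distributions are the discounted distributions above. ∎

For $\varepsilon=0$ and $\tau=0$, all $k2^n+1$ frontier vertices are optimal. Theorem 4 therefore has no analogue for a worst-case rate.

**Theorem 5 (Matching lower bound).** *Let $k\ge1$ and $n>m\ge3$ be integers, and take the MDP of Lemma 3 with $\varepsilon=4^{-m}$. For every $\tau\in[-\varepsilon,-2\varepsilon/3]$, every solver-based algorithm makes at least $k2^m(n-m)/24$ queries in expectation.*

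*The uniform distribution on this interval satisfies Assumption 1 with $\phi=9\cdot4^m$ and $\bar\kappa=3k^2$. In these terms, the lower bound is at least*

$$
\frac{\sqrt K}{125}\,\log_2\frac N{\sqrt K}.
$$

*Proof.* Put $\eta_\tau=-\varepsilon/\tau\in[1,\frac32]$ and $\Psi^2=k^2(1+\tau^2/\varepsilon)\in[k^2,2k^2]$. Expanding both sides shows that

$$
\Psi^2f(\eta)=(\eta-\tau)^2+\frac{\tau^2}{\varepsilon}(\eta-\eta_\tau)^2. \tag{9}
$$

By Lemma 1, $\psi^*(\tau)^2\le\Psi^2$. This gives the stated $\bar\kappa$. The value of $\phi$ follows from $R=3$.

Call $J=[\eta'-w,\eta'+w]$ *admissible* if its endpoints are distinct points of $\mathcal G$ and

$$
2^{-m}|\eta'-\eta_\tau|/k\le w\le1/(2k).
$$

For such an interval, add an initial action that yields mean $\eta'$ and variance $f(\eta')-cw^2>0$. The action pays $\eta'$ and moves to a new absorbing state with a suitable reward, subject to the same restarts in the average setting.

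Since $\Psi^2c>k^2$ and $\tau^2/\varepsilon\le4^{-m}$, identity (9) shows that the new action has squared Sharpe ratio above $\Psi^2$. So the optimal value changes.

We next show that only queries $\mathcal M(z)$ with $z/c\in J$ can detect the new action.

- If $\beta_2=0$, one of the two vertices with means $\eta'\pm w$ is strictly better than the new pair.
- If $\beta_2>0$, the same holds, because the average of these two vertices has mean $\eta'$ and a second moment larger by $2cw^2$.
- If $\beta_2<0$, the query is equivalent to some $\mathcal M(z)$. Suppose that $D:=|z/c-\eta'|>w$. By (8), the new action costs $g(z)+c(D^2-w^2)$. This exceeds the cost $g(z)+c(D-w)^2$ of the nearer vertex.

Run the algorithm on both MDPs with the same random choices. The runs agree unless there is a query with $z/c\in J$. Each run is correct with probability at least $2/3$, and the correct outputs differ. On the original MDP, such a query therefore occurs with probability at least $1/3$.

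It remains to count disjoint admissible intervals. For $j=1,\dots,n-m$, put $w_j=2^{-m-j}/k$, which is a multiple of the spacing of $\mathcal G$. Divide $(\eta_\tau+2^{-j-1},\eta_\tau+2^{-j})\subset[1,2]$ into $k2^{m-3}$ open intervals of length $4w_j$. Each contains an admissible interval with $w=w_j$.

This gives $k2^{m-3}(n-m)$ disjoint admissible intervals. A query falls in at most one of them, which proves the first bound. The second follows from $K=27k^24^m$ and $N=k2^n+1$. ∎

For $N\ge K$, the lower bound is $\Omega(\sqrt K\log N)$ and matches Theorem 3. Since $k$ and $m$ vary independently, both factors $\sqrt{\bar\kappa}$ and $\sqrt\phi$ are necessary.

Two cases with $k=1$ are worth recording. Taking $m=3$ shows that $\Omega(|\mathcal S|)$ subproblems are needed even for constant $K$. Taking $m=n-1$ shows that $2^{\Omega(|\mathcal S|)}$ subproblems are needed for a worst-case rate, with only two actions per state.

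## 5. Summary and outlook

For any MDP, a random risk-free rate reduces exact Sharpe ratio optimization to $O(\sqrt K\log(2N))$ standard MDPs in expectation. For $N\ge K$, this order is optimal among solver-based algorithms. The same randomness leaves only $O(K)$ locally optimal pairs. The upper bounds hold for average, discounted and finite-horizon accumulated rewards.

The expected bounds require a rate that is external to the MDP. They do not cover a rate defined as the MDP's own best riskless reward. The lower bound concerns solver-based algorithms and does not restrict methods that read the transition law directly.

Two questions remain. Inequality (3) holds for any risk measure that does not depend on $\tau$, so other reward-risk ratios may admit similar algorithms. It would also be useful to replace the exact solver by temporal-difference estimates, and to determine whether learning a Sharpe-optimal policy is then as cheap as risk-neutral learning.
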